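# How much moving lattice training points can improve low-noise Gaussian process error bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Savvides, Luu and Puolamäki (2024) bound the posterior variance of a Gaussian process over all translation-invariant kernels with bounded signal variance and gradient covariance. They suggest bounding many test points jointly. We study the best possible joint bound: the worst-case variance averaged over a growing region of $\mathbb R^p$. We assume noise-free observations and a signal variance bound of at least three times the joint variance of the lattice considered.

For $p\ge3$, no lattice of training points is optimal, because any sufficiently small non-degenerate independent jitter strictly lowers the bound. For almost every such lattice, and for the classical ones, the largest gain from moving each point by at most $\varepsilon$ is $\Theta(\varepsilon^{4/(4+p-d)})$. Here $d$ is the dimension of certain regular simplices in the dual lattice. The exponent is $4/(p+3)$ for the cubic grid, and $1$ for $E_8$ and the Leech lattice.

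Low dimensions behave differently. A non-rectangular planar lattice gains at most $O(\varepsilon^2)$, and on the line no displacement of up to a fifth of the spacing helps. The lower bounds hold at every noise level, and the improvement survives sufficiently small noise.

## 1 INTRODUCTION

A Gaussian process (GP) turns a kernel into an estimate of regression error. When the kernel is unknown, we can ask for an estimate that holds for a whole class of kernels. Savvides et al. (2024) give one that needs only upper bounds on the signal variance and the gradient covariance. Their variance bound depends on the distance from a test point to the nearest training point. Among their open directions is a joint bound on several test points.

The best joint variance bound is the largest average posterior variance that a single kernel in the class can produce. It depends on where the training points lie. Since every test point should have a training point nearby, a lattice looks like the natural arrangement.

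A lattice has a weakness, however. Every point of the integer grid misses the function $\sin(\pi x_1)$, and the worst kernel exploits such functions. If the points are moved by $\varepsilon$, the function leaves a faint trace in every observation. We determine how much this trace is worth.

At low noise, it can be worth far more than $\varepsilon$. For the cubic grid in dimension $p\ge2$, independent jitter lowers the joint variance by order $\varepsilon^{4/(p+3)}$, and no displacement of the same size achieves a larger order. The nearest-point bound is Lipschitz in the training points, so it changes by only $O(\varepsilon)$.

Sect. 2 reviews earlier work. Sect. 3 states our contributions: a construction that improves every lattice when $p\ge3$ (Theorem 1), a matching lower bound for non-degenerate lattices (Theorem 2), and the exceptions in dimensions one and two (Theorem 3). Sect. 4 computes the exponents of familiar lattices. Sect. 5 lists open questions and Sect. 6 concludes. Full proofs are in Appendix A.

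## 2 RELATED WORK

The closest results concern minimax interpolation on grids. Golubev and Krymova (2013) treat an equispaced grid on the line. Zaytsev and Burnaev (2017) find the exact minimax error on rectangular grids under a scalar constraint on the gradient, and optimise the spacings. Our starting point, Lemma 1, is the corresponding formula for a lattice and a matrix constraint. It follows from Blichfeldt's (1929) packing argument and Voronoi's (1908) cones. Our contribution concerns designs that are not lattices.

Sampling lattices have been compared with one another by Petersen and Middleton (1962), Künsch et al. (2005), and Agrell and Csébfalvi (2017). At high sampling rates these comparisons favour duals of dense sphere packings. Under our criterion, these lattices are not even locally optimal when $p\ge3$ and the noise is small.

The idea that random sampling suppresses aliasing goes back to Shapiro and Silverman (1960), and jitter is used for this purpose in computer graphics (Cook, 1986). Our regressor uses the known displacements to recover part of the aliased signal. We are not aware of an earlier sharp rate for the resulting minimax gain.

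## 3 THEORY

### 3.1 Definitions and setting

Let $f$ be a zero-mean GP on $\mathbb R^p$, observed with independent Gaussian noise of variance $\sigma^2\ge0$. Fix $\tilde\sigma_0<\infty$ and a positive definite matrix $\tilde{\mathbf C}$. By Bochner's theorem, the class $\mathbb F$ of Savvides et al. (2024) consists of the kernels $\kappa(x)=\int e^{i\omega\cdot x}d\mu(\omega)$, where $\mu$ is an even non-negative measure with

$$\mu(\mathbb R^p)\le\tilde\sigma_0^2,\qquad \int\omega\omega^\top d\mu\preceq\tilde{\mathbf C}.$$

The posterior variance given finitely many training points $X=\{x_j\}$ is

$$\mathcal V_\kappa(x;X)=\min_w\Big\{\int\Big|e^{i\omega\cdot x}-\sum_jw_je^{i\omega\cdot x_j}\Big|^2d\mu+\sigma^2|w|^2\Big\}.\tag{1}$$

Let $Q_L=[-L/2,L/2]^p$. The *joint variance* of a locally finite design $X$ is

$$\mathcal J(X)=\limsup_{L\to\infty}\ \sup_{\kappa\in\mathbb F}\ \frac1{|Q_L|}\int_{Q_L}\mathcal V_\kappa(x;X\cap Q_L)\,dx.$$

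The posterior loss of any regressor is at least $\sigma^2+\mathcal V_\kappa$. Lower bounds on $\mathcal J$ therefore limit every joint loss bound that is valid over $\mathbb F$.

Let $\Lambda$ be a full-rank lattice. An *$\varepsilon$-perturbation* of $\Lambda$ is a design $\{x_z\}_{z\in\Lambda}$ with $|x_z-z|\le\varepsilon$. It has the same density as $\Lambda$.

**Problem 1.** *How far below $\mathcal J(\Lambda)$ can the joint variance of an $\varepsilon$-perturbation be?*

Throughout, $c$ and $C$ are positive constants that do not depend on $\varepsilon$ or $\sigma$. They may depend on the lattice, the class and the distribution of the jitter.

### 3.2 The unperturbed lattice

Let $\Lambda^*=\{\lambda:\lambda\cdot z\in2\pi\mathbb Z\text{ for all }z\in\Lambda\}$. Call a matrix $M\succeq0$ *admissible* if $\lambda^\top M\lambda\ge2$ for all non-zero $\lambda\in\Lambda^*$. Such a matrix is positive definite by Minkowski's convex body theorem. Define

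$$v=\min\{\operatorname{tr}(M\tilde{\mathbf C}):M\text{ admissible}\}.$$

The minimum exists by compactness. **All results assume $\tilde\sigma_0^2\ge3v$.** This holds once the lattice is scaled to be fine enough.

Given an admissible $M$, a *$j$-simplex* is the convex hull of $j+1$ points of $\Lambda^*$ whose pairwise differences satisfy $\lambda^\top M\lambda=2$. These differences are its *edges*. Let $\mathcal C_j$ be the convex cone generated by the finitely many matrices $\lambda\lambda^\top$, where $\lambda$ is an edge of a $j$-simplex. Then

$$\mathcal C_1\supseteq\mathcal C_2\supseteq\dots\supseteq\mathcal C_{p+1}=\{0\}.$$

**Lemma 1.** *An admissible $M$ is a minimiser if and only if $\tilde{\mathbf C}\in\mathcal C_1$. Moreover, $v\le\mathcal J(\Lambda)\le v+C\sigma^2$.*

Fix a minimiser $M$ and set

$$d=\max\{j:\tilde{\mathbf C}\in\mathcal C_j\},\qquad \alpha=\frac4{4+p-d}.$$

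We call $\Lambda$ *non-degenerate* if $M$ can be chosen so that $\tilde{\mathbf C}$ lies in the relative interior of $\mathcal C_d$, and we then make that choice. We call $\Lambda$ *rectangular* if it has a basis that is orthogonal for the inner product $x^\top\tilde{\mathbf C}x'$. In that case we choose the $M$ for which the dual basis is orthogonal with squared lengths $2$. This shows that rectangular lattices are non-degenerate with $d=1$.

### 3.3 The gain from jitter

**Theorem 1.** *Let $p\ge3$, or let $p=2$ and $\Lambda$ be rectangular. Let $(u_z)_{z\in\Lambda}$ be i.i.d. with $|u_z|\le1$, mean zero and non-singular covariance. For every sufficiently small $\varepsilon>0$, almost surely*

$$\mathcal J(\{z+\varepsilon u_z\})\le v-c\,\varepsilon^\alpha+C\sigma^2.$$

*In particular, for all sufficiently small $\sigma\ge0$, the lattice is not optimal among designs of its density.*

The exponent has a geometric explanation. It suffices to reduce the error at frequencies within distance $\delta$ of the simplices of dimension at most $d$. This set has volume $O(\delta^{p-d})$ per cell. Jitter scatters some of the energy at these frequencies into a band where the lattice has error to spare. We collect it there, multiply by the known displacements, and filter it back.

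Because the last filter is narrow, we can afford an amplification of order $\delta^{-(p-d)/2}$. The gain is of order $\min\{\delta^2,\varepsilon\delta^{-(p-d)/2}\}$, which is $\varepsilon^\alpha$ for the best $\delta$. The resulting regressor is linear and does not depend on the kernel. The proof is in Appendix A.4.

### 3.4 Lower bounds

**Theorem 2.** *Let $\Lambda$ be non-degenerate and $\sigma\ge0$. For every sufficiently small $\varepsilon$, every $\varepsilon$-perturbation $X$ satisfies $\mathcal J(X)\ge v-C\varepsilon^\alpha$.*

Lemma 1 and Theorems 1 and 2 give the answer to Problem 1.

**Corollary 1.** *Let $\sigma=0$. Let $\Lambda$ be non-degenerate with $p\ge3$, or rectangular with $p=2$. As $\varepsilon\to0$,*

$$\mathcal J(\Lambda)-\inf_X\mathcal J(X)=\Theta\big(\varepsilon^{4/(4+p-d)}\big),$$

*where the infimum is over all $\varepsilon$-perturbations. Independent jitter attains this order.*

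In the cases excluded from Theorem 1, the simplices fill space, so no band has error to spare. The conclusion then fails.

**Theorem 3.** *Let $\sigma\ge0$.*

1. *If $p=1$ and $\varepsilon$ is at most a fifth of the lattice spacing, every $\varepsilon$-perturbation has $\mathcal J(X)\ge v$.*
2. *If $p=2$, $\Lambda$ is not rectangular and $\varepsilon$ is sufficiently small, every $\varepsilon$-perturbation has $\mathcal J(X)\ge v-C\varepsilon^2$.*

## 4 EXAMPLES

**Generic lattices.** Let $B$ be a basis matrix of $\Lambda^*$. In this basis, $\tilde{\mathbf C}$ becomes $B^{-1}\tilde{\mathbf C}B^{-\top}$, and each $\mathcal C_j$ is generated by finitely many integer matrices. There are countably many such cones, and their relative boundaries have measure zero. Hence almost every lattice is non-degenerate.

**Symmetric lattices.** Let $\tilde{\mathbf C}=I$, and suppose that the automorphism group of $\Lambda$ acts irreducibly. Let $M$ be the smallest admissible multiple of $I$. The sum of the generators of a non-zero $\mathcal C_j$ is an invariant symmetric matrix, hence a positive multiple of $I$. Thus $I$ lies in the relative interior of every non-zero $\mathcal C_j$, and $\Lambda$ is non-degenerate. The number $d$ is then the largest number of shortest dual vectors with pairwise angles of $60^\circ$.

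Table 1 uses the coordinates of Conway and Sloane (1999).

*Table 1: Sharp exponents for $\tilde{\mathbf C}=I$.*

| Training lattice | A largest family of dual vectors, up to scale | $d$ | $\alpha$ |
|---|---|---|---|
| $\mathbb Z^p$, $p\ge2$ | $e_1$ | $1$ | $4/(p+3)$ |
| Face-centred cubic | $(1,1,1)$ | $1$ | $2/3$ |
| $A_p^*$, $p\ge3$ | $e_0-e_j$, $1\le j\le p$ | $p$ | $1$ |
| $D_p^*$, $p\ge4$ | $e_1+e_j$, $j\ge2$ | $p-1$ | $4/5$ |
| $E_8$ | $e_1+e_j$, $j\ge2$, and $(\frac12,\dots,\frac12)$ | $8$ | $1$ |
| Leech | $4e_j-4e_1$, $j\ge2$, and $(-3,1,\dots,1)$ | $24$ | $1$ |

In the first two rows, no two shortest dual vectors meet at $60^\circ$. For $D_p$, the supports of such a family are pairs that meet pairwise in one element. They form a star or a triangle, so $d=p-1$.

## 5 DISCUSSION & FUTURE WORK

**Constants and finite samples.** The region grows before $\varepsilon$ tends to zero, and our constants depend on the dimension. We have not determined the sample size at which the gain becomes visible.

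**Degenerate lattices.** Theorem 1 applies to them when $p\ge3$, but we do not know whether its exponent is sharp.

**Optimal designs.** The optimal design remains unknown. Theorem 3 leaves open whether the equispaced grid is globally optimal on the line, and whether the hexagonal lattice can be improved at all.

## 6 CONCLUSION

For fine enough lattices in dimension at least three, and small enough noise, jitter lowers the best kernel-free joint variance bound. For non-degenerate lattices, no displacement of the same size achieves a larger order of gain. The order is set by the regular simplices of the dual lattice.

## A PROOFS

Unless stated otherwise, we change coordinates linearly so that $M=I$. Then $v=\operatorname{tr}\tilde{\mathbf C}$, the cubes $Q_L$ become parallelepipeds, and displacements change by a bounded factor. We write $k=p-d$ and $e_\omega(x)=e^{i\omega\cdot x}$.

### A.1 Linear regressors

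For a random function $F$ with $E|F|^2$ periodic under $\Lambda$, let $\|F\|^2$ be the average of $E|F|^2$ over a cell.

**Lemma 2.** *Let $x_z=z+\varepsilon u_z$ with $u_z$ bounded and i.i.d. Let $w_z(x)$ be real weights that depend measurably on $x$ and $u$, commute with lattice translations, and obey a deterministic bound $O((1+|x-z|)^{-p-2})$. Put*

$$\mathcal E(\omega)=\Big\|e_\omega-\sum_zw_z\,e_\omega(x_z)\Big\|^2,\qquad N=\Big\|\Big(\sum_zw_z^2\Big)^{1/2}\Big\|^2.$$

*If $\mathcal E(\omega)\le\omega^\top M'\omega+b$ for all $\omega$, where $M'\succeq0$ and $b\ge0$, then almost surely*

$$\mathcal J(\{x_z\})\le\operatorname{tr}(M'\tilde{\mathbf C})+b\tilde\sigma_0^2+N\sigma^2.$$

*Proof.* Use these weights in (1). By their decay, omitting the points outside $Q_L$ changes the average over $Q_L$ by $o(1)$, uniformly in $\kappa$.

The functions $\omega\mapsto|1-\sum_zw_z(x)e^{i\omega\cdot(x_z-x)}|^2$ are uniformly bounded and uniformly Lipschitz. By the ergodic theorem, their averages over $Q_L$ converge almost surely to $\mathcal E$ at all rational $\omega$, hence locally uniformly. The noise term converges in the same way. Finally, $\mu(|\omega|>R)\le\operatorname{tr}\tilde{\mathbf C}/R^2$, so the integrals converge uniformly over $\mathbb F$. □

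Let $\rho$ be the density of $\Lambda$. For $\phi\in C_c^\infty(\mathbb R^p)$, define

$$\mathcal G_\phi y(x)=\rho^{-1}\sum_z\check\phi(x-z)y_z,\qquad \check\phi(x)=(2\pi)^{-p}\int\phi(\omega)e^{i\omega\cdot x}d\omega.$$

Poisson summation gives $\mathcal G_\phi e_\omega=\sum_\lambda\phi(\omega+\lambda)e_{\omega+\lambda}$, and the terms are orthogonal. If $E[y_z\bar y_{z'}]=\int e^{i\omega\cdot(z-z')}d\nu$ for a measure $\nu$ on $\mathbb R^p/\Lambda^*$, it follows that

$$\|\mathcal G_\phi y\|^2=\int\sum_\lambda|\phi(\omega+\lambda)|^2d\nu\le C\sum_z|E[y_z\bar y_0]|\int|\phi|^2.\tag{2}$$

For a positive definite quadratic form $q$, define $\theta$ and $g$ by

$$\sum_\lambda(\theta(\omega)-q(\omega+\lambda))_+=2,\qquad g=\tfrac12(\theta-q)_+.$$

The function $\theta$ is continuous, even and $\Lambda^*$-periodic, and $\theta(\omega)\le2+\min_\lambda q(\omega+\lambda)$. So $g$ is continuous, even and compactly supported. At a given $\omega$, write

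$$\gamma_\lambda=g(\omega+\lambda),\qquad m=\sum_\lambda\gamma_\lambda(\omega+\lambda),\qquad \mathcal E_0=1-2\gamma_0+\sum_\lambda\gamma_\lambda^2.$$

The $\gamma_\lambda$ sum to one, and $\mathcal E_0$ is the error of the filter $g$ on the unperturbed lattice.

**Lemma 3.** *We have $\mathcal E_0\le q(\omega)-s$, where*

$$s=q(m)+\sum_{\{\lambda,\lambda'\}}\gamma_\lambda\gamma_{\lambda'}\big(q(\lambda-\lambda')-2\big)$$

*and the sum is over unordered pairs of distinct points.*

*Proof.* The pairwise formula for a variance gives

$$\sum_\lambda\gamma_\lambda^2+\sum_\lambda\gamma_\lambda q(\omega+\lambda)=1+s.\tag{3}$$

This identity holds for every finitely supported probability vector. For ours, $\theta=2\gamma_\lambda+q(\omega+\lambda)$ on the support, so $\theta=1+s+\sum\gamma_\lambda^2$. Substitute this into $2\gamma_0\ge\theta-q(\omega)$. □

### A.2 Proof of Lemma 1

Suppose $\tilde{\mathbf C}=\sum c_\lambda\lambda\lambda^\top$, with $c_\lambda\ge0$ and the sum over edges. Every admissible $M'$ has $\operatorname{tr}(M'\tilde{\mathbf C})\ge2\sum c_\lambda=\operatorname{tr}(M\tilde{\mathbf C})$, so $M$ is a minimiser.

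If $\tilde{\mathbf C}\notin\mathcal C_1$, Farkas' lemma gives a symmetric $H$ with $\operatorname{tr}(H\tilde{\mathbf C})<0$ and $\lambda^\top H\lambda\ge0$ on all edges. All other non-zero dual vectors have $\lambda^\top M\lambda\ge2+c$. Hence $M+\tau H$ is admissible for small $\tau>0$, and $M$ is not a minimiser.

For the lower bound, take $\kappa(x)=4\sum c_\lambda\cos(\lambda\cdot x/2)$. It has variance $2v$ and gradient covariance $\tilde{\mathbf C}$. Its GP is a sum of independent sine and cosine terms, and the sine terms vanish on $\Lambda$. Therefore $\mathcal V_\kappa(x)\ge4\sum c_\lambda\sin^2(\lambda\cdot x/2)$, which has average $v$.

For the upper bound, take $q(\omega)=\omega^\top M\omega$, so that $s\ge0$. Approximate $g$ uniformly by smooth even functions supported in a fixed ball, and apply Lemmas 2 and 3. □

### A.3 Geometry of the simplices

Let $\mathcal T_j$ be the union of all simplices of dimension at most $j$. It is closed, symmetric and $\Lambda^*$-periodic.

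**Lemma 4.** *Under the assumptions of Theorem 1, $\mathcal T_p\ne\mathbb R^p$.*

*Proof.* In the rectangular case, $\mathcal T_p$ is a countable union of lines. Let $p\ge3$ and suppose $\mathcal T_p=\mathbb R^p$. Then there is a $p$-simplex with vertices $0,\lambda_1,\dots,\lambda_p$. Put $y=p^{-1}\sum\lambda_j$. By local finiteness, some simplex $\Delta'$ contains $y$ and a point strictly beyond the facet opposite $0$.

Consider the left side of (3) with $q=|\cdot|^2$ and $\omega=-y$. It is strictly convex in $\gamma$ and at least $1$. It equals $1$ for the barycentric coordinates of $y$ in any simplex containing $y$. These coordinates are therefore unique, so $\lambda_1,\dots,\lambda_p$ are vertices of $\Delta'$.

The last vertex of $\Delta'$ must be the mirror image $2y$ of $0$. Since $\lambda_i\cdot\lambda_j=1$ for $i\ne j$, the dual vector $2y-\lambda_1-\lambda_2$ has squared length $2-4/p\in(0,2)$. This contradicts admissibility. □

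Because $\tilde{\mathbf C}\notin\mathcal C_{d+1}$, there is a symmetric $H$ with $\operatorname{tr}(H\tilde{\mathbf C})=-1$ and $\lambda^\top H\lambda\ge0$ on all edges of $(d+1)$-simplices. From now on, take

$$q(\omega)=|\omega|^2+\tau\,\omega^\top H\omega.$$

For small $\tau$, we have $\frac12|\omega|^2\le q\le2|\omega|^2$. The support of $g$ then lies in a fixed ball, and at most a fixed number $n_0$ of the $\gamma_\lambda$ are non-zero.

**Lemma 5.** *For small $\tau>0$ and all $\omega$, with constants independent of $\tau$:*

1. $s\ge\frac12|m|^2-C\tau(|\omega|+\sqrt\tau)$.
2. $s\ge c\operatorname{dist}(\omega,\mathcal T_p)^2-C\tau$.
3. *If $s<\frac14|m|^2$, then $\operatorname{dist}(\omega,\mathcal T_d)\le C_1\sqrt\tau$.*

*Proof.* Call a pair *long* if $|\lambda-\lambda'|^2>2$, and *short* if $q(\lambda-\lambda')<2$. For small $\tau$, long pairs have $q\ge2+c$. A short pair is therefore an edge, and it belongs to no $(d+1)$-simplex. We have

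$$s\ge\tfrac12|m|^2+c\sum_{\rm long}\gamma_\lambda\gamma_{\lambda'}-C\tau\sum_{\rm short}\gamma_\lambda\gamma_{\lambda'}.\tag{4}$$

The last sum is at most $\frac12(1-\gamma_0^2)\le1-\gamma_0$. Also $(1-\gamma_0)^2\le\mathcal E_0\le2|\omega|^2+C\tau$ by Lemma 3. This proves item 1.

Next suppose that

$$|m|^2+\sum_{\rm long}\gamma_\lambda\gamma_{\lambda'}\le\beta^2,\qquad 0\le\beta<1/n_0.\tag{5}$$

The set $J=\{\lambda:\gamma_\lambda>\beta\}$ has total weight at least $1/n_0$ and contains no long pair. It is thus the vertex set of a simplex. Moreover,

$$\Big|\sum_{\lambda\in J}\gamma_\lambda(\omega+\lambda)\Big|\le|m|+C\beta\le C\beta.$$

Hence $\omega$ is within $C\beta$ of the simplex $-\operatorname{conv}J$. Item 2 follows from (4) by choosing $\beta$ to give equality in the first part of (5). If that $\beta$ is at least $1/n_0$, use instead that the distance to $\mathcal T_p$ is bounded.

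Under the hypothesis of item 3, let $\{\lambda_1,\lambda_2\}$ be a short pair with the largest product of weights. By (4),

$$|m|^2+\sum_{\rm long}\gamma_\lambda\gamma_{\lambda'}<C\tau\,\gamma_{\lambda_1}\gamma_{\lambda_2}.\tag{6}$$

So (5) holds with $\beta=\sqrt{C\tau}$, and it remains to show $|J|\le d+1$. Otherwise $J\cup\{\lambda_1,\lambda_2\}$ contains a long pair, since a short pair belongs to no $(d+1)$-simplex. This pair joins some $\lambda\in J$ to $\lambda_1$ or $\lambda_2$. Then (6) gives $\gamma_\lambda<C\tau<\beta$, a contradiction. □

### A.4 Proof of Theorem 1

**The regressor.** Fix $T\ge7$ so that the support of $g$ lies in $\{|\omega|\le T-1\}$, and put $\delta=C_1\sqrt\tau$. Choose three smooth, real, even functions:

- $\zeta$ is compactly supported and equals $1$ on $\{|\omega|\le T\}$.
- $\psi$ is $\Lambda^*$-periodic, has mean $1$, and has support disjoint from $\mathcal T_p$. It exists by Lemma 4.
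- $\chi$ is $\Lambda^*$-periodic with values in $[0,1]$. It equals $1$ within distance $\delta$ of $\mathcal T_d$ and vanishes beyond distance $2\delta$.

Only $\chi$ depends on $\tau$. The filters $h_j(\omega)=-i\omega_j\zeta(\omega)\chi(\omega)$ have real inverse transforms and satisfy $\int|h_j|^2\le C\delta^k$.

Let $(\Psi y)_z=\sum_{z'}\psi_{z'}y_{z-z'}$ be the convolution on $\Lambda$ with symbol $\psi$, so that $\psi_0=1$. Let $\tilde u_z=\operatorname{Cov}(u_0)^{-1}u_z$, and let $\tilde u^j$ be its $j$th coordinate. The regressor is

$$\hat f=\mathcal G_gy+t\sum_{j=1}^p\mathcal G_{h_j}\big(\tilde u^j\,\Psi y\big).\tag{7}$$

In (7), replace $g$ by a smooth even function within $\varepsilon^2$ of it, supported in $\{|\omega|\le T\}$. By (2), the change is absorbed in the error terms below. The weights then satisfy the assumptions of Lemma 2.

Set

$$\tau=c_1\varepsilon^\alpha,\qquad a=A\tau,\qquad t=a/\varepsilon.$$

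We will choose $A$ large, then $c_1$ small, then $\varepsilon$ small. The constants $C$ below do not depend on $A$ or $c_1$. Since $\alpha(2+k/2)=2$, the quantity

$$\eta:=t^2\delta^k=C_1^kA^2c_1^{2+k/2}$$

is a constant that we can make as small as we wish. We take $\eta\le1$.

**Response to one frequency.** Let $y_z=e_\omega(x_z)=e_\omega(z)(1+\xi_z)$, where $\xi_z=e^{i\varepsilon\omega\cdot u_z}-1$. Put $b=E[\tilde u_0\xi_0]$. Taylor expansion gives

$$\|\xi\|_\infty\le\min(2,C\varepsilon|\omega|),\quad |E\xi|\le C\varepsilon^2|\omega|^2,\quad |b|\le C\varepsilon|\omega|,\quad b=i\varepsilon\omega+O(\varepsilon^2|\omega|^2).$$

Since $E\tilde u=0$ and $\psi_0=1$, the sequence $\tilde u_z(\Psi y)_z$ has mean $b\,e_\omega(z)$. Its centred part is

$$e_\omega(z)\Big[U_z+\sum_{z'\ne0}\psi_{z'}e^{-i\omega\cdot z'}\,\tilde u_z(\xi_{z-z'}-E\xi)\Big].$$

Here $U_z$ is a centred function of $u_z$, bounded by $C(|\psi(\omega)|+\|\xi\|_\infty)$. Each product in the sum is centred in both of its sites, so it correlates only with products on the same two sites. The absolute covariances of the centred sequence therefore sum to at most $C(\psi(\omega)^2+\|\xi\|_\infty^2)$. By (2), the centred part of the second term of (7) has squared norm at most

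$$C\eta\big(\psi(\omega)^2+\|\xi\|_\infty^2\big).\tag{8}$$

**Frequencies with $|\omega|>T$.** The first term of (7) has norm at most $1+C\varepsilon^2$. The mean of the second has norm at most $Ct|b|\le Ca|\omega|$. For small $\eta$ and $\varepsilon$,

$$\sqrt{\mathcal E(\omega)}\le3+|\omega|/4\le|\omega|/\sqrt2\le\sqrt{q(\omega)}.$$

**Frequencies with $|\omega|\le T$.** Up to $O(a\varepsilon+\varepsilon^2)$ in norm, the mean of $e_\omega-\hat f$ is

$$\sum_\lambda\Big[\mathbf 1_{\lambda=0}-\gamma_\lambda-a\chi(\omega)\,\zeta(\omega+\lambda)\,\omega\cdot(\omega+\lambda)\Big]e_{\omega+\lambda}.$$

Its squared norm is $\mathcal E_0-2a\chi\,(|\omega|^2-\omega\cdot m)+O(a^2+\varepsilon^2)$. The centred part of $\mathcal G_gy$ has norm $O(\varepsilon)$. Using (8), Lemma 3 and $2\omega\cdot m\le|\omega|^2+|m|^2$, we obtain

$$\mathcal E-q\le\big[-s+a|m|^2-a\chi|\omega|^2+C\eta\psi^2\big]+C(a^2+\varepsilon^2).\tag{9}$$

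We may assume $a\le1/8$. There are two cases.

- If $s\ge\frac14|m|^2$, the bracket is at most $-s/2+C\eta\psi^2$. By Lemma 5(2), $s\ge c$ on the support of $\psi$. The bracket is thus non-positive for small $\eta$.
- If $s<\frac14|m|^2$, Lemma 5(3) gives $\chi(\omega)=1$ and, for small $\tau$, $\psi(\omega)=0$. By Lemma 5(1), the bracket is at most $C\tau(|\omega|+\sqrt\tau)-A\tau|\omega|^2\le C\tau/A+C\tau^{3/2}$.

Since $\alpha\le1$, we have $a^2+\varepsilon^2=o(\tau)$. Hence $\mathcal E\le q+C\tau/A+o(\tau)$ uniformly in $\omega$.

**Noise.** If $y$ is unit white noise independent of $u$, each $\tilde u^j\Psi y$ is an uncorrelated sequence of bounded variance. Thus $N\le C(1+\eta)$ by (2). Lemma 2 now gives

$$\mathcal J\le v-\tau+\tilde\sigma_0^2\big(C\tau/A+o(\tau)\big)+C\sigma^2.$$

For large $A$ and small $\varepsilon$, this is at most $v-\tau/2+C\sigma^2$. □

### A.5 Proof of Theorem 2

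Removing noise and conditioning on the whole infinite design can only lower the variance, so we do both.

Suppose that $\mu$ has a bounded density $S$ supported in a fixed ball. Define operators $\ell^2(\Lambda)\to L^2(\mu)$ by

$$B_Xw=\sum_zw_ze^{i\omega\cdot x_z},\qquad B'w=\sum_zw_z\,i\omega\cdot(x_z-z)\,e^{i\omega\cdot z}.$$

Parseval's identity gives $\|B_\Lambda\|\le C\|S\|_\infty^{1/2}$. Following Duffin and Eachus (1942), expand $e^{i\omega\cdot(x_z-z)}$ in a power series. The term with multi-index $\beta$ has operator norm at most $\|B_\Lambda\|(C\varepsilon)^{|\beta|}/\beta!$. Therefore

$$\|B_X-B_\Lambda\|\le C\varepsilon\|S\|_\infty^{1/2},\qquad \|B_X-B_\Lambda-B'\|\le C\varepsilon^2\|S\|_\infty^{1/2}.\tag{10}$$

Let $V_0(x)$ be the posterior variance given all of $\Lambda$. The lattice exponentials span the $\Lambda^*$-periodic functions in $L^2(\mu)$. Projecting $e^{i\omega\cdot x}$ onto them and averaging over $x$ gives the classical formula

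$$\operatorname{avg}V_0=\int_{\mathbb R^p/\Lambda^*}\Phi\big((S(\omega+\lambda))_\lambda\big)\,d\omega,\qquad \Phi(r)=\sum r_\lambda-\frac{\sum r_\lambda^2}{\sum r_\lambda},\tag{11}$$

with $\Phi(0)=0$. The function $\Phi$ is concave and positively homogeneous, hence superadditive.

**A nearly worst prior with bounded density.** Let $\Delta$ be a $d$-simplex with vertices $\lambda_0,\dots,\lambda_d$. For $y\in\Delta$ with barycentric coordinates $\gamma_j(y)$, put

$$P_\Delta(y)=\sum_j\gamma_j(\lambda_j-y)(\lambda_j-y)^\top=\sum_{i<j}\gamma_i\gamma_j(\lambda_i-\lambda_j)(\lambda_i-\lambda_j)^\top.$$

Then $\operatorname{tr}P_\Delta=1-\sum\gamma_j^2$. Consider the finite sums of matrices $\int_\Delta\phi_\Delta P_\Delta\,dy$, where $\phi_\Delta\ge0$ is bounded and vanishes unless $\operatorname{tr}P_\Delta\ge2/5$. They form a convex cone. Concentrating $\phi_\Delta$ near midpoints of edges shows that its closure is $\mathcal C_d$. The cone therefore contains the relative interior of $\mathcal C_d$, and we can write

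$$\tilde{\mathbf C}=\sum_\Delta\int_\Delta\phi_\Delta P_\Delta\,dy,\qquad \sum_\Delta\int_\Delta\phi_\Delta\,dy\le\tfrac52v.\tag{12}$$

For each $\Delta$, let $n$ be uniform in the $k$-dimensional ball of radius $\delta\le1$ orthogonal to $\Delta$, with $n=0$ if $k=0$. Place mass $\phi_\Delta(y)\gamma_j(y)\,dy$ at the frequency $\lambda_j-y+n$. Sum over $j$ and $\Delta$, average over $n$, and take the even part. The resulting measure $\mu$ has bounded support and satisfies

$$\mu(\mathbb R^p)\le\tfrac52v,\qquad \int\omega\omega^\top d\mu\preceq\tilde{\mathbf C}+C\delta^2I,\qquad \|S\|_\infty\le C\delta^{-k}.$$

For fixed $y$ and $n$, the $d+1$ frequencies are congruent modulo $\Lambda^*$. Superadditivity in (11) gives

$$\operatorname{avg}V_0\ge\sum_\Delta\int_\Delta\phi_\Delta\Big(1-\sum_j\gamma_j^2\Big)dy=\operatorname{tr}\tilde{\mathbf C}=v.$$

**Masking the perturbation.** Let $f_1$ be the GP with spectral measure $\mu$. Let $r=f_1-E[f_1\mid f_1|_\Lambda]$. This residual is independent of $f_1-r$, vanishes on $\Lambda$, and has variance $V_0$. By (10), for any finitely supported weights,

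$$\operatorname{Var}\sum_zw_zr(x_z)\le\operatorname{Var}\sum_zw_z\big(f_1(x_z)-f_1(z)\big)\le b^2|w|^2,\qquad b:=C\varepsilon\delta^{-k/2}.$$

Let $f_2$ be an independent unit-variance GP whose kernel is smooth and vanishes beyond half the minimum distance of $\Lambda$. The autocorrelation of a small smooth bump is such a kernel. For small $\varepsilon$, the values $f_2(x_z)$ are independent.

Take $f=f_1+\sqrt b\,f_2$. By the triangle inequality, any weights $w$ have mean squared error at least

$$\big(\sqrt{V_0(x)}-b|w|\big)_+^2+b(|w|-1)^2\ge V_0(x)-2b|w|\sqrt{V_0(x)}+\tfrac b2|w|^2-b\ge(1-2b)V_0(x)-b.$$

Choose $\delta=\varepsilon^{2/(4+k)}$, so that $\delta^2$ and $b$ are both $O(\varepsilon^\alpha)$. For small $\varepsilon$, the kernel of $f$ divided by $1+C\varepsilon^\alpha$ lies in $\mathbb F$. Averaging over $x$ gives $\mathcal J(X)\ge v-C\varepsilon^\alpha$. □

### A.6 Proof of Theorem 3

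We may again take $\sigma=0$.

**Item 1.** Rescale so that $\Lambda=\mathbb Z$ and $\tilde{\mathbf C}=1$. Then $v=1/(2\pi^2)$. With $t=\pi x$, let

$$\kappa(x)=\frac{\sin^2t}{t^2},\qquad \kappa_2(x)=(\kappa*\kappa)(x)=\frac{t-\sin t\cos t}{t^3}.$$

Their Fourier transforms are $(1-|\omega|/2\pi)_+$ and its square. Let $K$ and $K_2$ be their matrices on the $n=L+O(1)$ points in $Q_L$. Then $D=K-K_2\succeq0$, and $D$ has diagonal $1/3$.

The off-diagonal entries of $D$ equal $\cos^2t\,(\tan t-t)/t^3$. Here $t=\pi(j+\vartheta)$ for an integer $j\ge1$ and some $|\vartheta|\le2/5$. These entries are non-positive: either $\tan t\le0$, or $\tan t\le\tan(2\pi/5)<\pi<t$.

Since $K^{-1}\succeq2I-K$ and $K$ has non-negative entries,

$$\operatorname{tr}(K^{-1}D)\ge\frac n3-\sum_{i\ne j}K_{ij}D_{ij}\ge\frac n3.$$

Consequently,

$$\int_{\mathbb R}(1-\mathcal V_\kappa)\,dx=\operatorname{tr}(K^{-1}K_2)\le\frac{2n}3.$$

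The average of $\mathcal V_\kappa$ over $Q_L$ is thus at least $1/3-o(1)$. As $-\kappa''(0)=2\pi^2/3$, the kernel $3v\kappa$ lies in $\mathbb F$, and $\mathcal J(X)\ge v$.

**Item 2.** First choose coordinates with $\tilde{\mathbf C}=I$. Every planar lattice has generators $b_0,b_1,b_2$ with sum zero and $b_i\cdot b_j\le0$ for $i\ne j$ (Selling, 1874). The inequalities are strict because $\Lambda$ is not rectangular. Writing $\perp$ for a quarter turn, Selling's identity is

$$\det(b_1,b_2)^2I=-\sum_{i<j}(b_i\cdot b_j)\,b_l^\perp(b_l^\perp)^\top,\qquad\{i,j,l\}=\{0,1,2\}.$$

A common multiple of the $b_l^\perp$ generates $\Lambda^*$. Choose $M$ to give these three generators squared length $2$. Then $\Lambda^*$ is hexagonal in the metric $M$, and $\tilde{\mathbf C}$ lies in the interior of $\mathcal C_2$.

Return to coordinates with $M=I$. Two triangles $\pm\Delta$ form a fundamental domain of $\Lambda^*$. Put a small constant density on each, and represent the remainder of $\tilde{\mathbf C}$ as in (12). The construction of Appendix A.5, with $k=0$, now gives a kernel in $\mathbb F$ with

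$$\operatorname{avg}V_0\ge v,\qquad \|S\|_\infty\le C,\qquad \sum_\lambda S(\omega+\lambda)\ge c.$$

Thus $B_\Lambda$ is bounded below. Write $E_x(\omega)=e^{i\omega\cdot x}$, and let $w(x)$ minimise $\|E_x-B_\Lambda w\|$. By (10), we can expand the projection $B_X(B_X^*B_X)^{-1}B_X^*$ around $B_\Lambda$. Uniformly in $x$,

$$\mathcal V_\kappa(x;X)=V_0(x)-2\operatorname{Re}\big\langle E_x-B_\Lambda w(x),\,B'w(x)\big\rangle+O(\varepsilon^2).$$

By translation invariance, the middle term has the form $\sum_z(x_z-z)\cdot F(x-z)$, where $F$ does not depend on $X$. The sequence $(F(x-z))_z$ is a product of two sequences with uniformly bounded $\ell^2$ norms. Integrating over a cell shows that $F\in L^1(\mathbb R^2)$. The symmetry $x\mapsto-x$ shows that $F$ is odd.

Truncate $F$ to a large centred ball. The truncated function has integral zero, so only $O(L)$ sites near the boundary contribute to the integral over $Q_L$. The remainder contributes to the average at most a constant times its $L^1$ norm. Hence the average of the middle term tends to zero, and $\mathcal J(X)\ge v-C\varepsilon^2$. □
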